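# How smooth should the sketch be? Sharp errors for randomized low-rank approximation in data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variational data assimilation, smoothing the Gaussian test vectors with a power $W^s$ of the square root of the background covariance has been proposed as a cheap substitute for power iterations. We ask which power should be used when the observations are unevenly distributed. The covariance is diffusion-based, with eigenvalues decaying like $j^{-b}$. We prove that the error of the randomized SVD with $\ell$ samples, in the Schatten $p$-norm and for the worst observation network, has exact order $\ell^{-b+\max\{1/p,\ s/(s+s_c)\}}$, where $s_c=2-2/b$ without power iterations. Smoothing therefore preserves the optimal Frobenius rate exactly when $s\le s_c$, and it never preserves the optimal spectral rate. For networks with a limiting density, we compute the asymptotic error constant. It shows that uneven networks have a unique best power, and that every $s>0$ can be arbitrarily worse than white noise. It also shows that a diagonal scaling of the noise makes smoothing asymptotically as accurate as true power iterations. The analysis covers the Nyström method as well.

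**MSC codes:** 65F55, 68W20, 60B20.

## 1. Introduction

Let $B\in\mathbb R^{n\times n}$ be a background error covariance with symmetric square root $W$. Let $H$ be an observation operator with error covariance $R$, and consider the low-rank approximation of
$$
\Phi=WPW,\qquad P=H^TR^{-1}H. \tag{1.1}
$$
The matrix $I+\Phi$ is the preconditioned Hessian of variational data assimilation. Products with $\Phi$ are expensive, whereas products with $W$ are comparatively cheap.

Let $G\in\mathbb R^{n\times\ell}$ be standard Gaussian, $L\in\mathbb R^{n\times n}$, $q\ge0$ an integer, and $\Omega=\Phi^qLG$. Write $\Pi(\cdot)$ for the orthogonal projector onto a column space. The randomized SVD (RSVD) [12] and the Nyström method have the error matrices
$$
\mathcal E=[I-\Pi(\Phi\Omega)]\Phi\qquad\text{and}\qquad \mathcal E=\Phi-\Phi\Omega(\Omega^T\Phi\Omega)^\dagger\Omega^T\Phi, \tag{1.2}
$$
respectively.

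In [18], Scotto Di Perrotolo, Diouane, Gürol and Vasseur bounded the RSVD error for a general $L$, improving on [3]. They also proposed the choices $L=W$ and $L=W^2$. With regularly spaced observations, they found that $W^2$ outperforms $W$ and is about as accurate as an additional power iteration. Real observations, however, are often clustered. This raises the question studied here: *which power $L=W^s$ should be used, and how does the answer depend on the observation network?*

The available theory does not decide this. In [16], bounds for a general covariance were derived for the Nyström method, and [15] treats bounded covariance operators in infinite dimensions. Like those of [3, 18], these are upper bounds involving the unknown singular vectors. The explicit estimate in [18] involves the condition number of $L$, which for $L=W^s$ diverges under grid refinement. In [14], it is pointed out that too much smoothness can harm the RSVD. In [5], the choices $W$ and $W^2$ were revisited, and the existing bounds were found too pessimistic to guide the choice. The minimax optimality of rotation-invariant sketches [9] concerns unrestricted matrices.

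Precise expressions are known for white noise [1, 7, 8], and related deterministic equivalents are known for ridge regression [4]. For white noise the error depends only on the spectrum. Here it also depends on the failure of $W$ and $\Phi$ to commute.

In this work, we answer the question for point observations and the diffusion model of $B$ used in [18], on a periodic grid. We determine the *exact worst-case order* of the error over all networks, in every Schatten norm. We then obtain the *exact asymptotic constant* for networks with a limiting density. This constant identifies the best power and leads to a better choice of $L$.

Section 2 fixes the setting. Section 3 states the two main theorems, whose proofs occupy Appendices A and B. Section 4 compares choices of $L$, Section 5 evaluates the constants on an example, and Section 6 concludes.

## 2. Preliminaries

**Notation.** Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. We write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, $\|\cdot\|_F=\|\cdot\|_{(2)}$, $\|\cdot\|=\|\cdot\|_{(\infty)}$, and $\preceq$ for the Loewner order. The number of eigenvalues of a Hermitian matrix $X$ that exceed $\theta$ is $\mathcal N(X,\theta)$. Positive constants $c,C$, and those implicit in $\asymp$, do not depend on $n$ or $\ell$.

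**The background covariance.** Fix $\tau>0$ and integers $d,M\ge1$ with
$$b=2M/d>1.$$
The state lives on the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$ in the unit torus $\mathbb T^d$, so that $n=N^d$. With $\Delta$ the $(2d+1)$-point finite-difference Laplacian, let
$$B=c_0(I-\tau\Delta)^{-M}.$$
The factor $c_0$ only rescales the errors. We take $c_0=(4\pi^2\tau)^M\omega_d^{-b}$, where $\omega_d$ is the volume of the unit ball.

For $\xi\in\mathbb Z^d$, let $e_\xi(x)=n^{-1/2}e^{2\pi i\xi\cdot x}$. The vectors $e_\xi$ with $\xi\in\Xi=\mathbb Z^d\cap(-N/2,N/2]^d$ form an eigenbasis of $B$, with eigenvalues
$$
\beta(\xi)=c_0\Big(1+4\tau N^2\sum_i\sin^2(\pi\xi_i/N)\Big)^{-M}\asymp(1+|\xi|)^{-2M}. \tag{2.1}
$$
Hence $\lambda_j(B)\asymp j^{-b}$. Moreover, $\beta(\xi)\sim(\omega_d|\xi|^d)^{-b}$ when $|\xi|\to\infty$ and $|\xi|/N\to0$.

**Observation networks.** If $H$ selects grid points and $R$ is diagonal, then $P$ is diagonal. We call any nonzero diagonal matrix $P\succeq0$ a *network*. Since $e_\xi^*Pe_\xi=\operatorname{tr}(P)/n$, we have $\operatorname{tr}\Phi\asymp\operatorname{tr}(P)/n$.

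**A common form for the two errors.** Set $r=2$ for the RSVD and $r=1$ for the Nyström method, and define
$$
t=2q+r,\qquad K=\Phi^{t/2}LL^T\Phi^{t/2},\qquad \bar\Pi=I-\Pi(\Phi^{t/2}LG).
$$
Then $\bar\Pi$ has the law of $I-\Pi(K^{1/2}G)$. The errors (1.2) are $\bar\Pi\Phi$ and $\Phi^{1/2}\bar\Pi\Phi^{1/2}$, so in both cases
$$
\sigma_j(\mathcal E)^r=\lambda_j(\bar\Pi\Phi^r\bar\Pi)=\lambda_j(\Phi^{r/2}\bar\Pi\Phi^{r/2}). \tag{2.2}
$$
For a real power $s\ge0$, we put
$$
\gamma=b(t+s),\qquad s_c=t\Big(1-\frac1b\Big),\qquad \delta=\frac{s}{s+s_c},\qquad \alpha=rb-1.
$$

**The Gaussian range finder.** By [12, Corollary 10.9], there is an absolute constant $C$ such that, for $8\le\ell\le n$ and $k=\lfloor\ell/2\rfloor$,
$$
\|\bar\Pi K\bar\Pi\|\le C\Big(\lambda_{k+1}(K)+\frac1\ell\sum_{j>k}\lambda_j(K)\Big) \tag{2.3}
$$
with probability at least $1-6e^{-\ell/2}$.

**Furuta's inequality** [10]. If $X\succeq Y\succeq0$, $t\ge1$ and $s\ge0$, then
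$$
(Y^{s/2}X^tY^{s/2})^{(1+s)/(t+s)}\succeq Y^{1+s}. \tag{2.4}
$$

**Inverse Wishart moments** [17]. If $\ell\geq2$ and $V'$ is a standard $\ell\times\ell$ Wishart matrix with $4\ell$ degrees of freedom, then
$$
\mathbb E\operatorname{tr}(V')^{-1}=\frac{\ell}{3\ell-1},\qquad \mathbb E\operatorname{tr}(V')^{-2}=\frac{4\ell-1}{3(3\ell-1)(3\ell-3)}. \tag{2.5}
$$

## 3. General error estimates for smoothed sketches

The first result makes no assumption on the positions or accuracies of the observations. It is proved in Appendix A.

**Theorem 3.1.** *Let $L=W^s$ with $s\ge0$, and let $1\le p\le\infty$. There are constants $c,C,\ell_0>0$, depending only on $d,M,\tau,q,s$, with the following properties.*

*For every grid, every network and every $\ell\ge1$,*
$$
\big(\mathbb E\|\mathcal E\|_{(p)}^r\big)^{1/r}\le C\operatorname{tr}(\Phi)\,\ell^{-b+\max\{1/p,\ \delta\}}.
$$
*Moreover, if $\ell\ge\ell_0$ and $n\ge\ell^{b/(b-1)}$, there is a network with at most two distinct diagonal entries for which*
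$$
\big(\mathbb E\|\mathcal E\|_{(p)}^r\big)^{1/r}\ge c\operatorname{tr}(\Phi)\,\ell^{-b+\max\{1/p,\ \delta\}}.
$$

The best rank-$\ell$ approximation has worst-case error of order $\operatorname{tr}(\Phi)\ell^{-b+1/p}$, by Lemma A.1 and the example $P=I$. Smoothing thus attains the optimal order if and only if $\delta\le1/p$:

- In the trace norm, every power does.
- In the Frobenius norm, exactly the powers $s\le s_c$ do. There is no logarithmic loss at $s=s_c$.
- In the spectral norm, only $s=0$ does.

For $q=0$, the choice $L=W^2$ always lies beyond the Frobenius threshold of the RSVD, and $L=W$ lies beyond that of the Nyström method. The network responsible for the loss is a uniform background with one small cluster carrying half of the total weight.

The Frobenius statement for the RSVD survives truncation to any rank $k\ge\ell/2$. Indeed, truncation increases the squared error by an amount between $0$ and $\sum_{j>k}\lambda_j(\Phi)^2$.

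To compare powers on a given network, we need the constants. From now on, limits are taken as $\ell\to\infty$, along grids with $n/\ell\to\infty$.

**Definition 3.2.** A sequence of networks $P$ has *density* $\rho\in L^\infty(\mathbb T^d)$, $\rho\ge0$, if $\|P\|$ is bounded and, for every $D>0$,
$$
\sum_{\eta\in\mathbb Z^d,\ |\eta|\le D\ell^{1/d}}\Big|\frac1n\sum_xP_{xx}e^{-2\pi i\eta\cdot x}-\hat\rho(\eta)\Big|^2\longrightarrow0.
$$

For example, let $\rho$ be Riemann integrable and let a fixed integer $m$ divide $N$. Observe every $m$-th grid point in each direction, with weight $P_{xx}=m^d\rho(x)$. This network has density $\rho$. To see this, note that the step function interpolating $\rho$ on the subgrid converges to $\rho$ in $L^2$. Its Fourier coefficients are the sums above, up to factors tending uniformly to $1$ on the stated range. The networks tested in [18] have this form with $\rho$ constant.

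The second result, proved in Appendix B, also allows the noise to be scaled before it is smoothed. Define
$$
\chi(\theta)=\frac{\pi\theta}{\sin\pi\theta},\qquad \mathcal S(\gamma)=\chi(1/\gamma)^\alpha\,\chi(\alpha/\gamma).
$$

**Theorem 3.3.** *Let $P$ have density $\rho\not\equiv0$. Let $L=W^sQ^{1/2}$, where $Q\succeq cI$ is diagonal and has density $\mu\ge c$. Define two probability densities on $\{\rho>0\}$ by*
$$
\psi_*=\frac{\rho^{1/b}}{\int\rho^{1/b}},\qquad \psi=\frac{(\rho^t\mu)^{1/\gamma}}{\int(\rho^t\mu)^{1/\gamma}}.
$$
*Then*
$$
\ell^{\alpha}\,\mathbb E\|\mathcal E\|_{(r)}^r\longrightarrow\frac{\mathcal S(\gamma)}{\alpha}\int_{\rho>0}\rho^r\psi^{-\alpha} \tag{3.1}
$$
*and*
$$
\frac{\mathbb E\|\mathcal E\|_{(r)}^r}{\sum_{j>\ell}\lambda_j(\Phi)^r}\longrightarrow\mathcal S(\gamma)\int_{\rho>0}\psi_*^{1+\alpha}\psi^{-\alpha}. \tag{3.2}
$$

The left side of (3.2) compares the squared Frobenius error of the RSVD, or the trace error of the Nyström method, with the optimum at the same rank $\ell$.

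The limit has two factors. The factor $\mathcal S(\gamma)$ is the cost of random sampling. It does not depend on the network, and it decreases to $1$ as $q$ or $s$ grows. The integral is the cost of misplacing the samples. One may read $\psi_*$ as the spatial distribution of the $\ell$ dominant modes, and $\psi$ as that of the modes captured by the sketch. By Jensen's inequality, the integral is at least $1$, with equality only if $\psi=\psi_*$. When $Q=I$, increasing $s$ flattens $\psi$, so densely observed regions receive too few modes.

## 4. Particular choices for the covariance matrix

### 4.1. White noise and power iterations ($L=I$)

Here $\gamma=bt$ and $\psi=\psi_*$, so the limit (3.2) equals $\mathcal S(bt)$ for every density. For the RSVD with $q=0$, this is $(2b-1)\chi(1/(2b))^{2b}$. It agrees with the approximate formula given in [7] for polynomially decaying spectra.

### 4.2. Powers of the background covariance ($L=W^s$)

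For $Q=I$, the limit (3.1) becomes
$$
\Lambda_\rho(s)=\frac{\mathcal S(\gamma)}{\alpha}\Big(\int\rho^{t/\gamma}\Big)^{\alpha}\int\rho^{\,r-\alpha t/\gamma}. \tag{4.1}
$$

**Corollary 4.1.**

1. *If $\rho$ is constant almost everywhere on $\{\rho>0\}$, then $\Lambda_\rho$ is strictly decreasing. Otherwise, it has a unique minimizer on $[0,\infty)$, and this minimizer is positive.*
2. *For every $s>0$, one has $\sup_\rho\Lambda_\rho(s)/\Lambda_\rho(0)=\infty$.*
3. *For the RSVD,*
$$
\sup_{\int\rho=1}\Lambda_\rho(s)=\begin{cases}\mathcal S(\gamma)/\alpha,& s\le s_c,\\ \infty,& s>s_c.\end{cases}
$$
*Hence $s_c$ is the unique minimax power. For $q=0$, its sampling factor is $\frac\pi2\,\chi(1/(2\alpha))^\alpha$.*

*Proof.* The function $\log\chi(\theta)=-\sum_{k\ge1}\log(1-\theta^2/k^2)$ is increasing and strictly convex on $[0,1)$, with derivative zero at $0$. In particular, $\mathcal S$ is strictly decreasing.

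(1) In the constant case $\psi=\psi_*$, and the claim follows. Otherwise, $\Psi(a)=\log\int\rho^a$ is smooth and strictly convex for $a>0$. In the variable $\theta=1/\gamma\in(0,1/(bt)]$,
$$
\log(\alpha\Lambda_\rho)=\alpha\log\chi(\theta)+\log\chi(\alpha\theta)+\alpha\Psi(t\theta)+\Psi(r-\alpha t\theta),
$$
which is strictly convex. The last two terms have derivative $\alpha t[\Psi'(t\theta)-\Psi'(r-\alpha t\theta)]$. At $\theta=1/(bt)$ both arguments equal $1/b$, so the total derivative is positive. As $\theta\to0$, the bracket stays below a negative constant, while the derivative of the first two terms tends to zero. The minimum is therefore unique and interior.

(2) Let $\rho=\varepsilon^{-b}$ on a cube of volume $\varepsilon$, and $\rho=1$ elsewhere. Then $\int\rho^{1/b}\le2$, so $\Lambda_\rho(0)$ stays bounded as $\varepsilon\to0$. For $s>0$, the exponent $a=r-\alpha t/\gamma$ exceeds $1/b$. Thus $\int\rho^a\ge\varepsilon^{1-ab}\to\infty$, while $\int\rho^{t/\gamma}\ge1$.

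(3) For $r=2$, the condition $a\le1$ is equivalent to $s\le s_c$. In that case both exponents in (4.1) lie in $(0,1]$, and Jensen's inequality shows that $\rho\equiv1$ is a maximizer. If $a>1$, let $\rho=\frac12+\frac1{2\varepsilon}$ on a cube of volume $\varepsilon$, and $\rho=\frac12$ elsewhere. Then $\int\rho^a\to\infty$ and $\int\rho^{t/\gamma}\ge\frac12$. Finally, $s=s_c$ and $q=0$ give $\gamma=2\alpha$. ∎

### 4.3. Scaling by the observation density ($L=W^sQ^{1/2}$)

The second factor in (3.2) can be removed by a diagonal scaling, which needs no product with $\Phi$.

**Corollary 4.2.** *In Theorem 3.3, suppose that $\rho$ is bounded away from zero on $\{\rho>0\}$, and that $\mu=\rho^s$ there. Then the limit (3.2) equals $\mathcal S(b(t+s))$. For $s=2j$, this is the limit obtained with white noise and $j$ additional power iterations.*

*Proof.* We have $(\rho^t\mu)^{1/\gamma}=\rho^{1/b}$, so $\psi=\psi_*$. Each power iteration increases $t$ by $2$, and Section 4.1 applies. ∎

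In particular, if $\rho\ge c>0$ is Riemann integrable, then $L=B\operatorname{diag}(\rho)$ is asymptotically as accurate as one more power iteration. The unscaled choice $L=B$ has this property only when $\rho$ is constant, as it is in [18].

## 5. Numerical illustration

Take $d=1$ and $M=6$ as in [18], so that $b=12$, and consider the RSVD. Let $\rho$ equal a contrast $w$ on one tenth of the domain and $1$ elsewhere. The table lists the limit (3.2). Its entries are evaluations of the formula, not simulations.

| Sketch | $w=1$ | $w=10$ | $w=100$ | $w=1000$ |
|---|---|---|---|---|
| $L=I$, $q=0$ | 24.6 | 24.6 | 24.6 | 24.6 |
| $L=W$, $q=0$ | 2.28 | 2.69 | 5.43 | 16.8 |
| $L=W^2$, $q=0$ | 1.53 | 2.34 | 10.8 | 72.5 |
| $L=I$, $q=1$ | 1.53 | 1.53 | 1.53 | 1.53 |
| $L=W^2\operatorname{diag}(\rho)$, $q=0$ | 1.53 | 1.53 | 1.53 | 1.53 |

The column $w=1$ reproduces the ranking observed in [18]. At contrast $100$, the choice $W$ is better than $W^2$. At contrast $1000$, the choice $W^2$ is worse than white noise.

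For $q=0$, the critical power is $s_c=11/6$. The choice $W^2$ loses only a factor $\ell^{1/46}$ in the worst-case Frobenius rate, but it loses $\ell^{12/23}$ in the spectral rate.

## 6. Conclusions

We have determined the effect of smoothing a sketch with $W^s$. For a fixed density, a little smoothing always lowers the asymptotic error, and uneven networks have a finite best power. Over all networks, the optimal Frobenius rate is preserved exactly up to $s_c$, which is also the minimax power for the RSVD constant. Scaling the noise by the observation density recovers the asymptotic accuracy of true power iterations.

The analysis assumes a homogeneous periodic covariance and uncorrelated point observations, and Theorem 3.3 gives no rate of convergence. Variable length scales and observation operators containing model dynamics remain to be studied.

## Appendix A. Proof of Theorem 3.1

Throughout this appendix, $L=W^s$ and $K=\Phi^{t/2}B^s\Phi^{t/2}$. By homogeneity we assume $\operatorname{tr}P=n$, so that $e_\xi^*Pe_\xi=1$ and $\operatorname{tr}\Phi\asymp1$. Constants do not depend on $P$.

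We begin with the decay of the eigenvalues. The estimate for $\Phi$ is a discrete form of a classical bound of Birman and Solomyak [2].

**Lemma A.1.** *One has $\lambda_j(\Phi)\le Cj^{-b}$ and $\lambda_j(K)\le Cj^{-\gamma}$.*

*Proof.* Let $a\ge1$, and split $P^{1/2}B^aP^{1/2}$ into the contribution of the $\lfloor j/2\rfloor$ leading Fourier modes and a remainder. The remainder is positive semidefinite with trace at most $Cj^{1-ab}$. Weyl's inequality gives $\lambda_j(P^{1/2}B^aP^{1/2})\le Cj^{-ab}$.

The case $a=1$ is the first claim. The case $a=1+s$ gives $\sigma_j(W^s\Phi^{1/2})^2\le Cj^{-b(1+s)}$. The second claim follows from
$$\sigma_{2j-1}(W^s\Phi^{t/2})\le\sigma_j(W^s\Phi^{1/2})\,\sigma_j(\Phi^{(t-1)/2}).\qquad∎$$

The next lemma compares $\Phi$ with $K$, although they need not commute. Let $B_{\le\beta}$ be obtained from $B$ by setting to zero the eigenvalues that exceed $\beta$. Put $T_\beta=P^{1/2}B_{\le\beta}P^{1/2}$.

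**Lemma A.2.** *For arbitrary matrices $B\succ0$, $P\succeq0$ and all $\beta,\theta>0$, there is $Y\succeq0$ of rank at most $\mathcal N(T_\beta,\theta)$ such that*
$$
\Phi^r\preceq\theta^r\big(I+r\theta^{-t}\beta^{-s}\,\Phi^{t/2}B^s\Phi^{t/2}\big)+Y.
$$

*Proof.* Write $P^{1/2}W=O\Phi^{1/2}$ with $O$ orthogonal. Conjugating the inequality $B\preceq\beta^{-s}B^{1+s}+B_{\le\beta}$ by $P^{1/2}O$ gives
$$
\Phi-\theta I\preceq\beta^{-s}\Phi^{1/2}B^s\Phi^{1/2}+O^T(T_\beta-\theta I)_+O.
$$
The last term has rank $\mathcal N(T_\beta,\theta)$. Conjugating again by $\Phi^{(t-1)/2}$ bounds $\Phi^{t-1}(\Phi-\theta I)$. It remains to apply to $\Phi/\theta$ the scalar inequalities
$$
x^r\le1+rx^{r-1}(x-1)\le1+rx^{t-1}(x-1),\qquad x\ge0.
$$
The first holds by convexity, and the second because $t\ge r$. ∎

We apply this lemma at a sequence of scales. For $s>0$ and $i\ge0$, set
$$
a=2^{d(b-1+bs/t)},\qquad\beta_i=(\ell2^{di})^{-b},\qquad\theta_i=\ell^{-b}2^{dibs/t}=\ell^{-b}a^{\delta i},\qquad\mathcal N_i=\mathcal N(T_{\beta_i},\theta_i).
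$$
These choices give $\theta_i^t\beta_i^s=\ell^{-\gamma}$.

A trace bound shows that $a^i\mathcal N_i\le C\ell$ for each $i$, but this would lose a logarithm at the threshold. We bound the whole sum instead. The idea that rescaled operators at different scales are ordered by majorization comes from the work of Hundertmark, Lieb and Thomas [13] on the critical Lieb–Thirring inequality.

**Proposition A.3.** *One has $\sum_{i\ge0}a^i\mathcal N_i\le C\ell$.*

*Proof.* Let $m_0=\lceil\ell^{1/d}\rceil$ and $\Gamma_j=\mathbb Z^d\cap(-2^jm_0,2^jm_0]^d$. Define
$$
\mathcal L_j=\frac1{|\Gamma_j|}\sum_{\xi\in\Gamma_j}P^{1/2}e_\xi e_\xi^*P^{1/2},\qquad g_j(x)=\operatorname{tr}\min(\mathcal L_j,x).
$$
Since $\operatorname{tr}\mathcal L_j=1$, we have $0\le g_j(x)\le1$ for $x\ge0$.

The box $\Gamma_{j+1}$ is a disjoint union of $2^d$ translates of $\Gamma_j$. Translating the frequencies multiplies each $e_\xi$ by a diagonal unitary matrix, which commutes with $P$. Hence $\mathcal L_{j+1}$ is an average of unitary conjugates of $\mathcal L_j$. The trace of a concave function of a Hermitian matrix is concave, so
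$$g_{j+1}\ge g_j. \tag{A.1}$$

The eigenvalue of $B_{\le\beta_i}$ at $\xi\in\Xi$ is always at most $\beta_i$. By (2.1), it is at most $C\beta_j$ when $\xi\in\Gamma_j\setminus\Gamma_{j-1}$. Therefore $T_{\beta_i}\preceq C\sum_{j\ge i}\beta_j|\Gamma_j|\mathcal L_j$. With $\eta=2^{-d(b-1)/2}<1$, this gives
$$
T_{\beta_i}/\theta_i\preceq C_1\ell a^{-i}\sum_{k\ge0}\eta^{2k}\mathcal L_{i+k}.
$$
Put $x_{i,k}=(1-\eta)a^i\eta^{-k}/(C_1\ell)$. Each $\mathcal L_{i+k}$ is bounded by $x_{i,k}I$ plus a positive semidefinite matrix of rank $\mathcal N(\mathcal L_{i+k},x_{i,k})$. In the last display, the multiples of the identity add up to $I$. Thus
$$
\mathcal N_i\le\sum_{k\ge0}\mathcal N(\mathcal L_{i+k},x_{i,k}).
$$
For fixed $k$, (A.1) gives
$$
\begin{aligned}
(1-a^{-1})\,x_{i,k}\,\mathcal N(\mathcal L_{i+k},x_{i,k})&\le g_{i+k}(x_{i,k})-g_{i+k}(x_{i-1,k})\\
&\le g_{i+k+1}(x_{i,k})-g_{i+k}(x_{i-1,k}).
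\end{aligned}
$$
The right side telescopes in $i$, with sum at most $1$. Hence $\sum_ia^i\mathcal N(\mathcal L_{i+k},x_{i,k})\le C\ell\eta^k$. Summing over $k$ completes the proof. ∎

The lower bound uses a standard leave-one-out computation.

**Lemma A.4.** *Let $K\succeq0$ be any matrix, with eigenvalues $\lambda_j$. If $\ell\ge2$ and $\lambda_{4\ell+1}>0$, then $\mathbb E\bar\Pi\succeq(I+K/\lambda_{4\ell+1})^{-1}$.*

*Proof.* In an eigenbasis of $K$, the sketch has rows $\sqrt{\lambda_j}\,g_j^T$, with independent standard Gaussian vectors $g_j\in\mathbb R^\ell$. Changing the signs of rows shows that $\mathbb E\bar\Pi$ is diagonal. Put
$$
V=\sum_j\lambda_jg_jg_j^T,\qquad V_i=V-\lambda_ig_ig_i^T,\qquad X_i=g_i^TV_i^{-1}g_i.
$$
The Sherman–Morrison formula gives
$$
\bar\Pi_{ii}=(1+\lambda_iX_i)^{-1}. \tag{A.2}
$$
Each $V_i$ dominates $\lambda_{4\ell+1}$ times a standard Wishart matrix with $4\ell$ degrees of freedom. By (2.5), $\mathbb EX_i=\mathbb E\operatorname{tr}V_i^{-1}\le1/\lambda_{4\ell+1}$. Jensen's inequality applied to (A.2) proves the claim. ∎

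**Proof of Theorem 3.1.**

*Upper bound.* Let $\Theta=(1+r\ell^\gamma\|\bar\Pi K\bar\Pi\|)^{1/r}$. Lemma A.1 and (2.3) give $\mathbb E\Theta^r\le C$. Here we use $\|K\|\le C$ on the exceptional event and for $\ell<8$, and $\bar\Pi K=0$ almost surely for $\ell>n$.

Call a singular value of $\mathcal E$ *large* if it exceeds $\Theta\ell^{-b}$. By (2.2), $\sigma_j(\mathcal E)\le\lambda_j(\Phi)$. The singular values that are not large are therefore at most $C\Theta\max\{\ell,j\}^{-b}$. Their $p$-norm is at most $C\Theta\ell^{-b+1/p}$.

If $s=0$, apply Lemma A.2 with $\theta=\ell^{-b}$ and $\beta<\lambda_n(B)$. Then $Y=0$, and there are no large singular values.

If $s>0$, Lemma A.2 and (2.2) show that at most $\mathcal N_i$ singular values exceed $\Theta\theta_i$. By Proposition A.3, there are at most $C\ell$ large ones, and
$$
\sum_{\text{large}}\sigma_j(\mathcal E)^{1/\delta}\le\sum_{i\ge0}\mathcal N_i(\Theta\theta_{i+1})^{1/\delta}\le C\ell\,(\Theta\ell^{-b})^{1/\delta}.
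$$
Their $p$-norm is thus at most $C\Theta\ell^{-b+\max\{1/p,\delta\}}$. This follows from monotonicity of norms if $p\ge1/\delta$, and from Hölder's inequality otherwise. Taking $r$-th moments proves the upper bound.

*Lower bound when $1/p\ge\delta$.* Take $P=I$. Both approximations have rank at most $\ell$, so $\sigma_j(\mathcal E)\ge\lambda_{j+\ell}(B)$. For large $\ell$ we have $n\ge2\ell$, and hence $\|\mathcal E\|_{(p)}\ge c\ell^{-b+1/p}$.

*Lower bound when $1/p<\delta$.* It suffices to treat the spectral norm. Put $y=\ell^{\gamma/(\gamma-t)}$. Since $\gamma-t=b(s+s_c)$,
$$
y^{1-b}=\ell^{-b+\delta},\qquad \ell\le y\le\ell^{b/(b-1)}\le n.
$$
Let $k=\lfloor Ny^{-1/d}\rfloor\ge1$ and $\nu=N/k\asymp y^{1/d}$.

We first construct a localized vector with frequencies of size about $\nu$. Fix an integer $J$ with $4J\ge2M(t+s)+2$, and set
$$
g(\eta)=\frac{\sin^4(\pi k\eta/N)}{k^2\sin^2(\pi\eta/N)},\quad g(0)=0,\qquad v=\sum_{\xi\in\Xi}\Big(\prod_{i=1}^dg(\xi_i)^J\Big)e_\xi.
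$$
The function $g$ is an even trigonometric polynomial in $2\pi\eta/N$ of degree less than $2k$. Hence $v$ is real and is supported within $2Jk$ grid steps of the origin in each coordinate.

For $0<|\eta|\le N/2$ and $\zeta=|\eta|/\nu$, we have $2\zeta\le k|\sin(\pi\eta/N)|\le\pi\zeta$. It follows that $g(\eta)\le C\min\{\zeta,1/\zeta\}^2$, and that $g(\eta)\ge c$ when $\frac14\le\zeta\le\frac12$. For large $\ell$, this implies
$$
v^TB^uv\asymp\nu^{d-2Mu}\asymp y^{1-ub}\qquad\text{for }|u|\le t+s. \tag{A.3}
$$
The lower estimate comes from the frequencies in $[\nu/4,\nu/2]^d$. For the upper estimate, (2.1) gives
$$
v^TB^uv\le C\nu^{-2Mu}\Big(\sum_{\eta\ne0}\min\{|\eta|/\nu,\ \nu/|\eta|\}^{4J-2M|u|}\Big)^d\le C\nu^{d-2Mu}.
$$

Let $\mathcal C$ be the cube of points within $(2J+Mt)k$ steps of the origin in each coordinate. For large $\ell$, it has $|\mathcal C|\asymp n/y$ points. Define the network
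$$
P=\tfrac12I+\frac{n}{2|\mathcal C|}\operatorname{diag}(\mathbf 1_{\mathcal C}).
$$
It has trace $n$ and takes a constant value $w\asymp y$ on $\mathcal C$.

Multiplication by $B^{-1}$ enlarges a support by at most $M$ steps. Thus $B^{-i}v$ is supported in $\mathcal C$ for $i\le t$. Since $\Phi^{-1}=W^{-1}P^{-1}W^{-1}$, induction gives
$$
\Phi^{-i}Wv=w^{-i}WB^{-i}v,\qquad i=0,\dots,t.
$$
For $z=\Phi^{-t/2}Wv$, it follows that
$$
z^Tz=w^{-t}v^TB^{1-t}v,\qquad z^T\Phi^rz=w^{r-t}v^TB^{1+r-t}v,\qquad z^TKz=v^TB^{1+s}v.
$$
By (A.3),
$$
\frac{z^T\Phi^rz}{z^Tz}\asymp y^{r(1-b)},\qquad\frac{z^TKz}{z^Tz}\asymp y^{t-\gamma}=\ell^{-\gamma}.
$$

Finally, $2\Phi\succeq B$, and $K$ has the same eigenvalues as $B^{s/2}\Phi^tB^{s/2}$. For large $\ell$ we have $n>4\ell$, and (2.4) yields
$$\lambda:=\lambda_{4\ell+1}(K)\ge2^{-t}\lambda_{4\ell+1}(B)^{t+s}\ge c\ell^{-\gamma}.$$
By (2.2), convexity of the norm and Lemma A.4,
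$$
\mathbb E\|\mathcal E\|^r\ge\big\|\Phi^{r/2}(I+K/\lambda)^{-1}\Phi^{r/2}\big\|\ge\frac{z^T\Phi^rz}{z^Tz+z^TKz/\lambda}\ge c\,\ell^{r(-b+\delta)}.\qquad∎
$$

## Appendix B. Proof of Theorem 3.3

In this appendix we replace $B$ by $\ell^bB$. This multiplies $\Phi$ and $\mathcal E$ by $\ell^b$ and leaves $\bar\Pi$ unchanged. Now $K=\Phi^{t/2}W^sQW^s\Phi^{t/2}$. Since $P$ and $Q$ are bounded, Lemma A.1 gives
$$
\lambda_j(K)\le C(\ell/j)^\gamma. \tag{B.1}
$$

We first replace $\mathbb E\bar\Pi$ by a resolvent. This type of approximation is known [7]; see also [4, 8]. The large stable rank assumed in [7] fails here, so we prove the version we need.

**Lemma B.1.** *Let matrices $K\succeq0$ satisfy (B.1). Suppose there is $z_*>0$ such that, for every $z>0$,*
$$
f_\ell(z):=\ell^{-1}\operatorname{tr}[zK(I+zK)^{-1}]\longrightarrow(z/z_*)^{1/\gamma}.
$$
*Then $(1-o(1))(I+z_*K)^{-1}\preceq\mathbb E\bar\Pi\preceq(1+o(1))(I+z_*K)^{-1}$.*

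*Proof.* We use the notation of Lemma A.4. First, $\liminf\lambda_{4\ell+1}>0$. Otherwise, along a subsequence and for every $z$,
$$
f_\ell(z)\le4+\frac z\ell\sum_{j>4\ell}\min\{\lambda_{4\ell+1},C(\ell/j)^\gamma\}\longrightarrow4,
$$
which contradicts the hypothesis. Hence (2.5) gives $\max_i\mathbb E\operatorname{tr}V_i^{-2}=O(1/\ell)$.

Put $X=\operatorname{tr}V^{-1}$. We have $\mathbb E|X_i-\operatorname{tr}V_i^{-1}|^2=2\,\mathbb E\operatorname{tr}V_i^{-2}$, and interlacing gives $0\le\operatorname{tr}V_i^{-1}-X\le\|V_i^{-1}\|$. Therefore
$$\max_i\mathbb E|X_i-X|^2=O(1/\ell).$$

The functions $h_i(x)=\lambda_ix/(1+\lambda_ix)$ are increasing and concave, and they vanish at $0$. Since the sketch has rank $\ell$, (A.2) gives $\sum_ih_i(X_i)=\ell$. For fixed $z>0$, let
$$
\varepsilon_\ell=\frac1{z\ell}\sum_ih_i(z)|X_i-X|,\qquad\text{so that}\quad\mathbb E\varepsilon_\ell\to0.
$$
By monotonicity and concavity, $X\ge z$ implies $1\ge f_\ell(z)-\varepsilon_\ell$, and $X\le z$ implies $1\le f_\ell(z)+\varepsilon_\ell$. Taking $z>z_*$ and then $z<z_*$ shows that $X\to z_*$ in probability. Thus $X_i\to z_*$ in probability, uniformly in $i$.

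It remains to check uniform integrability. Let $U_i=\sum_{j>\ell/2,\ j\ne i}\lambda_j|g_j|^2$. By (B.1) and Minkowski's inequality, $\mathbb EU_i^2\le C\ell^4$. The matrix $V_i$ is the sum of a matrix of rank at most $\ell/2$ and a positive semidefinite matrix of trace $U_i$. It therefore has at least $\ell/4$ eigenvalues not exceeding $4U_i/\ell$.

Conditionally on $(g_j)_{j\ne i}$, the variable $X_i$ thus dominates $\ell/(4U_i)$ times a chi-square variable with $\lceil\ell/4\rceil$ degrees of freedom. Hence $\mathbb EX_i^{-2}\le C$ for large $\ell$. We conclude that
$$
\max_i\big|(1+z_*\lambda_i)\,\mathbb E\bar\Pi_{ii}-1\big|\le\max_i\mathbb E|z_*/X_i-1|\longrightarrow0.
$$
Since $\mathbb E\bar\Pi$ is diagonal, this proves the lemma. ∎

The next lemma is a trace formula of Szegő type (compare [11]). Put $h=\ell^{-1/d}$. A sequence of matrices $F$ is a *multiplier with symbol* $g\in C(\mathbb R^d)$ if $Fe_\xi=F(\xi)e_\xi$ for $\xi\in\Xi$, with
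$$
|F(\xi)|\le C(1+|h\xi|)^{-M}\qquad\text{and}\qquad\sup_{|h\xi|\le D}|F(\xi)-g(h\xi)|\to0\quad\text{for every }D.
$$

**Lemma B.2.** *Let $k\ge2$. Let $P_1,\dots,P_k$ be networks with densities $\rho_i$, and let $F_1,\dots,F_k$ be multipliers with symbols $g_i$. Then*
$$
\ell^{-1}\operatorname{tr}(P_1F_1\cdots P_kF_k)\longrightarrow\int_{\mathbb T^d}\prod_i\rho_i\ \int_{\mathbb R^d}\prod_ig_i.
$$

*Proof.* All factors have bounded spectral norm, and $\|F_i\|_F^2=O(\ell)$ because $2M>d$. Since $k\ge2$, changing one factor by a matrix $X$ changes the normalized trace by at most $C\ell^{-1/2}\|X\|_F$.

First replace $F_i(\xi)$ by $g_i(h\xi)$ times a continuous cutoff that equals $1$ for $|h\xi|\le D/2$ and $0$ for $|h\xi|\ge D$. The change $X$ satisfies $\limsup\ell^{-1}\|X\|_F^2\le CD^{d-2M}$. We may therefore assume that $F_i(\xi)=g_i(h\xi)$, with $g_i$ supported in the ball of radius $D$.

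Only the compression of each $P_i$ to the frequencies $|h\xi|\le D$ now matters. Its entries $e_\xi^*P_ie_{\xi'}$ are the discrete Fourier coefficients in Definition 3.2, taken at $\eta=\xi-\xi'$. Replace $P_i$ by $\operatorname{diag}(\tilde\rho_i)$, where $\tilde\rho_i$ is a Fejér mean of $\rho_i$. Since $hN\to\infty$, the compressed change $X$ satisfies
$$\limsup\ell^{-1}\|X\|_F^2\le CD^d\|\rho_i-\tilde\rho_i\|_{L^2}^2.$$
Fejér means are uniformly bounded and converge in $L^2$. By linearity, it thus suffices to treat $P_j=\operatorname{diag}(e^{2\pi i\eta_j\cdot x})$ with fixed $\eta_j\in\mathbb Z^d$.

These matrices shift frequencies by $\eta_j$. For large $N$, the trace vanishes unless $\sum_j\eta_j=0$. In that case, the normalized trace is a Riemann sum for $\int\prod_jg_j$, with arguments shifted by $O(h)$. This proves the formula. ∎

The rescaled $B$ is unbounded, so Lemma B.2 does not apply to it directly. Lemma A.2 supplies the missing control. On $\mathbb T^d\times(0,\infty)$, define
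$$
\phi(x,y)=\rho(x)y^{-b},\qquad\kappa(x,y)=\rho(x)^t\mu(x)y^{-\gamma}.
$$

**Proposition B.3.** *For every $z>0$,*
$$
\begin{aligned}
\ell^{-1}\operatorname{tr}[zK(I+zK)^{-1}]&\to\iint\frac{z\kappa}{1+z\kappa},\\
\ell^{-1}\operatorname{tr}[\Phi^r(I+zK)^{-1}]&\to\iint\frac{\phi^r}{1+z\kappa},\\
\ell^{-1}\operatorname{tr}\min(\Phi^r,z)&\to\iint\min(\phi^r,z).
\end{aligned}
$$

*Proof.* For $0<\varepsilon<1$, let $B_\varepsilon=\min(B,\varepsilon^{-b})$. A subscript $\varepsilon$ marks the matrices built from $B_\varepsilon$ in place of $B$. It also marks the symbols with $y$ replaced by $\max\{y,\varepsilon\}$.

*The capped problem.* By (2.1) and the asymptotic formula following it, $W_\varepsilon^u$ is a multiplier for each $u\ge1$. Its symbol is $\max\{\omega_d|\zeta|^d,\varepsilon\}^{-ub/2}$. Near $\zeta=0$ the convergence is uniform because both sides equal the cap for large $\ell$.

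For integers $i,j\ge0$ with $i+j\ge1$, cyclicity of the trace, Lemma B.2 and the substitution $y=\omega_d|\zeta|^d$ give
$$
\ell^{-1}\operatorname{tr}(\Phi_\varepsilon^iK_\varepsilon^j)=\ell^{-1}\operatorname{tr}\big[\Phi_\varepsilon^i(\Phi_\varepsilon^tW_\varepsilon^sQW_\varepsilon^s)^j\big]\longrightarrow\iint\phi_\varepsilon^i\kappa_\varepsilon^j.
$$
For $(i,j)=(1,0)$, we write the trace as $\operatorname{tr}(PW_\varepsilon IW_\varepsilon)$ to apply the lemma.

For fixed $\varepsilon$, the matrices $\Phi_\varepsilon$ and $K_\varepsilon$ have bounded norms and traces $O(\ell)$. Uniform polynomial approximation of $(1+zx)^{-1}$ and $\min(x^r,z)/x$ now proves the three limits for the capped problem.

*Removing the cap.* Apply Lemma A.2 with $\beta=1$ and $\theta=\sup_\ell\|P\|$. Then $Y=0$, and $Q\succeq cI$ gives
$$
\Phi^r\preceq C_z(I+zK),\qquad\Phi_\varepsilon^r\preceq C_z(I+zK_\varepsilon), \tag{B.2}
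$$
with $C_z$ independent of $\varepsilon$ and $\ell$.

Let $A=\Phi$ if $r=2$, and $A=P^{1/2}W$ if $r=1$. Put $K'=A\Phi^qW^sQW^s\Phi^qA^T$. By polar decomposition, the pair $(AA^T,K')$ is orthogonally similar to $(\Phi^r,K)$. The first two traces are therefore those of
$$
zK'(I+zK')^{-1}\qquad\text{and}\qquad A^T(I+zK')^{-1}A.
$$
By (B.2), these matrices and their capped versions have norms bounded independently of $\varepsilon$ and $\ell$.

Capping changes each power of $W$ by a matrix of rank at most $C\varepsilon\ell$. The matrices $A$ and $K'$ are finite products of such powers and of unchanged diagonal matrices. By the resolvent identity, the two displayed matrices also change by rank $O(\varepsilon\ell)$. Their normalized traces thus change by $O(\varepsilon)$. The same holds for the third trace, by interlacing.

Finally, the capped and uncapped integrands agree for $y\ge\varepsilon$. They are uniformly bounded for $y<\varepsilon$, since $\kappa\ge c\phi^t$ for $y\le1$ and $t\ge r$. The integrals therefore differ by $O(\varepsilon)$ as well. Letting $\varepsilon\to0$ completes the proof. ∎

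**Proof of Theorem 3.3.** Put $u=\rho^t\mu$. Recall that
$$
\int_0^\infty\frac{y^{a-1}}{1+y^\gamma}\,dy=\frac{\pi/\gamma}{\sin(\pi a/\gamma)},\qquad0<a<\gamma.
$$
Taking $a=1$ and $a=\gamma-\alpha$ evaluates the first two limits in Proposition B.3, and the third is elementary. The three limits equal
$$
\chi(1/\gamma)\,z^{1/\gamma}\int u^{1/\gamma},\qquad\frac{\chi(\alpha/\gamma)}\alpha\int_{\rho>0}\rho^r(zu)^{-\alpha/\gamma},\qquad\frac{rb}\alpha\,z^{\alpha/(rb)}\int\rho^{1/b}.
$$
The first shows that Lemma B.1 applies, with $z_*^{-1/\gamma}=\chi(1/\gamma)\int u^{1/\gamma}$. By (2.2),
$$
\mathbb E\|\mathcal E\|_{(r)}^r=\operatorname{tr}(\Phi^r\,\mathbb E\bar\Pi)=(1+o(1))\operatorname{tr}[\Phi^r(I+z_*K)^{-1}].
$$
The second limit, evaluated at $z_*$, is $\alpha^{-1}\mathcal S(\gamma)\int_{\rho>0}\rho^r\psi^{-\alpha}$. Undoing the rescaling of $B$ gives (3.1).

For the optimal error, we use the identity
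$$
\ell^{-1}\sum_{j>\ell}\lambda_j(\Phi)^r=\max_{z\ge0}\big[\ell^{-1}\operatorname{tr}\min(\Phi^r,z)-z\big].
$$
The functions in brackets are concave. They converge pointwise to a strictly concave function whose maximizer is $z=(\int\rho^{1/b})^{rb}>0$. Their maxima therefore converge to its maximum, which is $\alpha^{-1}(\int\rho^{1/b})^{rb}$. Dividing the limit in (3.1) by this value, and using $rb=1+\alpha$, gives (3.2). ∎
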